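\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mus}{\mu^\star}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{A Cubic Time--Space Tradeoff for\\ High-Dimensional Robust Mean Estimation}
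\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much computation is needed to estimate the mean of a $d$-dimensional Gaussian when a constant fraction of the samples are corrupted. Since the work of Cheng, Diakonikolas, and Ge, it has been known that dimension-independent error is achievable in time $\tO(d^2)$, which is essentially the time needed to average the samples.

We prove unconditionally that robustness nevertheless has a polynomial computational cost. Every algorithm with dimension-independent error that runs in time $T$ with $S$ bits of working memory satisfies $TS \ge d^{3-o(1)}$. This holds for randomized, non-uniform algorithms with read-only random access to any number of samples and write-only output. The exponent is optimal, whereas $TS=\tO(d^2)$ suffices on clean data. More generally, the optimal time--space product for error $\delta$ is $d^{3\pm o(1)}/\delta^4$, and matching the running time of the empirical mean up to logarithmic factors takes $\widetilde\Theta(d/\delta^2)$ bits. Earlier separations between robust and non-robust estimation rely on hardness conjectures, or restrict the algorithm or its access to the data.

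We also show that a small memory does not by itself limit the accuracy: for every constant $\alpha>0$, dimension-independent error is achievable in polynomial time with $O(d^{\alpha})$ bits.

The lower bound rests on a direct product theorem for adaptive probes into a spiked matrix. We prove it by a second moment argument that repeatedly doubles the strength of the spike.
\end{abstract}

\section{Introduction}

\subsection{Background}

Suppose that $N$ samples from $\NN(\mus,I)$ on $\R^d$ are stored as the rows of a matrix, and that we want to estimate $\mus$ within $\ell_2$-distance $\delta$. The empirical mean does this with $N=O(d/\delta^2)$ samples. It takes linear time and almost no memory: one sums a column, prints the result, and moves to the next column. We ask what becomes of these guarantees when some of the rows cannot be trusted.

\begin{definition}\label{def:adv}
Let $0<\eps<1/2$. A set of $N$ samples is \emph{$\eps$-corrupted} if it is obtained by drawing $N$ independent samples and letting an adversary, who sees them all, overwrite at most $\eps N$ of them.
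\end{definition}

The coordinate-wise median is nearly as cheap as the empirical mean in both time and memory, but its error on $\eps$-corrupted data can be $\Omega(\eps\sqrt d)$. The first efficient estimators to avoid a polynomial loss in $d$ appeared in~\cite{DKKLMS16,LRV16}, and they were slower than the empirical mean by a factor of $d$ or more. Cheng, Diakonikolas, and Ge~\cite{CDG19} removed this factor. They obtained error $O(\eps\sqrt{\log(1/\eps)})$ in time $\tO(Nd)/\poly(\eps)$ from an optimal number of samples. Their stated aim was to understand how the requirement of robustness changes the computational complexity of estimation, and their theorem suggests that for the mean it changes very little.

However, their algorithm and its successors work with whole $d$-dimensional vectors. The most memory-efficient one~\cite{DKPP22} still uses about $d$ times as much memory as the empirical mean. This leads to the following question.

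\begin{quote}
\emph{Can a robust estimator match the empirical mean in time and memory together? Or is robust estimation provably more expensive, by a polynomial factor, in a general model of computation?}
\end{quote}

We use the standard model for time--space tradeoffs, in which sorting and matrix multiplication have been studied~\cite{BC82,Bea91,Abr91}. The input is read-only, and its entries may be probed adaptively, in any order and any number of times. The output is write-only, and each coordinate is written once, in any order. Only the working memory counts as space. In this model, we show that the factor of $d$ can be moved from time to memory but cannot be eliminated.

\subsection{Our Results}

For a target error $\delta$, the relevant parameter is
\[
b = d\eps^2/\delta^2 .
\]
Thus $b=\Theta(d)$ when $\eps$ and $\delta$ are constants, and $b=\Theta(1)$ at the error of the coordinate-wise median. The following is our main result.

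\begin{theorem}[Time--Space Lower Bound]\label{thm:lb}
There are universal constants $c,C>0$ with the following property. Let $d\ge2$, $0<\eps<1/2$, $\delta\ge\eps$, and $\log_2 d\le S\le cb$, and let $N$ be arbitrary. Suppose that a randomized algorithm, given an $\eps$-corrupted set of $N$ samples from $\NN(\mus,I)$, outputs $\hmu$ with $\norm{\hmu-\mus}_2\le\delta$ with probability at least $2/3$. If it uses $S$ bits of working memory and makes at most $T$ probes to the input, then
\[
T \;\ge\; \frac{d\,b^2}{S}\cdot 2^{-C\sqrt{\log_2(b/S)}} .
\]
\end{theorem}

All computation other than probing is free in Theorem~\ref{thm:lb}. The adversary is a weak one: it picks rows at random and redraws them from a shifted Gaussian. The bound applies to both families considered in~\cite{CDG19}, sub-gaussian and bounded covariance, since both contain Gaussians. It also holds for Boolean data (Remark~\ref{rem:bits}).

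For constant $\eps$, the empirical mean takes time $\Theta(db)$. Theorem~\ref{thm:lb} therefore says that robustness causes a slowdown of $(b/S)^{1-o(1)}$, where the $o(1)$ tends to zero as $b/S$ grows. The threshold $S\approx b$ is the right one. This follows by running the algorithm of~\cite{DKPP22} on blocks of coordinates (Proposition~\ref{prop:blocks}), and it gives two tight statements.

\begin{corollary}[The Cost of Robustness]\label{cor:tight}
Fix a sufficiently small constant $\eps>0$. Let $C'\eps\sqrt{\log(1/\eps)}\le\delta\le\eps\sqrt d$, where $C'$ is a universal constant. For robust Gaussian mean estimation with error $\delta$:
\begin{enumerate}
\item The minimum of $T\cdot S$ over all algorithms lies between $d^{3-o(1)}/\delta^4$ and $\tO(d^3/\delta^4)$. Without corruptions it is $\widetilde\Theta(d^2/\delta^2)$.
\item To run in time $\tO(d^2/\delta^2)$, it is necessary and sufficient to have $\widetilde\Theta(d/\delta^2)$ bits of working memory.
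\end{enumerate}
\end{corollary}

One might suspect that $o(d)$ bits are too few for dimension-independent error in any reasonable time, since they cannot hold a single direction along which to look for outliers. Our second result shows that this is not so.

\begin{theorem}[Robust Mean Estimation in Sublinear Memory]\label{thm:ub}
Let $0<\eps<\eps_0$ for a universal constant $\eps_0$, and let $1\le p\le\log_2 d$ be an integer. There is an algorithm that, given an $\eps$-corrupted set of $N=\poly(d/\eps)$ samples from $\NN(\mus,I)$, uses $d^{O(1/p)}\poly(\log d,1/\eps)$ bits of working memory, runs in time $(d/\eps)^{O(p^2)}$, and with probability at least $9/10$ outputs $\hmu$ with $\norm{\hmu-\mus}_2=O(\eps\sqrt{\log(1/\eps)})$.
\end{theorem}

So for small constant $\eps$ and memory $S=d^\alpha$ with $0<\alpha<1$, the time needed for dimension-independent error lies between $d^{3-\alpha-o(1)}$ and $d^{O(1/\alpha^2)}$. We do not determine the exponent in this range. Taking $p=\lfloor\log_2 d\rfloor$ gives polylogarithmic memory and quasi-polynomial time.

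\subsection{Related and Prior Work}

After~\cite{CDG19}, the $\poly(1/\eps)$ factor in the running time was removed by Dong, Hopkins, and Li~\cite{DHL19} and by Depersin and Lecu\'e~\cite{DL22}. Diakonikolas, Kane, Pensia, and Pittas~\cite{DKPP22} reduced the memory to $\tO(d)$ bits while keeping the time nearly linear. Theirs is the closest algorithmic work, and both of our upper bounds call it as a subroutine. We know of no earlier polynomial-time estimator with dimension-independent error and $d^{1-\Omega(1)}$ memory.

Evidence that robustness is computationally costly has come from statistical query lower bounds~\cite{DKS17}, and from reductions based on small-set expansion~\cite{HL19} and on variants of planted clique~\cite{BB20}. These concern harder tasks, such as improving on the error of known algorithms or exploiting sparsity. The task in Theorem~\ref{thm:lb} is solvable in nearly-linear time.

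Unconditional memory lower bounds for learning are known when the samples arrive as a stream, for example for parities~\cite{Raz18} and linear regression~\cite{SSV19}. Dudeja and Hsu~\cite{DH24} bound the product of samples, passes, and memory for tensor PCA and non-Gaussian component analysis. Pensia et al.~\cite{PGVSV26} prove single-pass memory--sample tradeoffs for several problems, including robust mean testing. These arguments depend on the samples being read in a prescribed order. Some of them apply to memory much larger than $d$, so they are incomparable with ours. To our knowledge, Theorem~\ref{thm:lb} is the first unconditional polynomial time--space separation between robust and non-robust estimation for algorithms with unrestricted access to the data.

Our proof uses the framework of Borodin and Cook~\cite{BC82}; see~\cite{BK23} for a recent account. The framework requires a strong query lower bound, which in our case concerns a spiked random matrix. Lower bounds for such matrices are known for non-adaptive sketches~\cite{LW16}, for a few rounds of linear measurements~\cite{KW23}, and for matrix--vector queries~\cite{SER18}. For entry queries,~\cite{CGW24,MW26} bound the total cost of recovering a whole eigenvector. We need a different kind of statement: nearly the whole cost must be paid to recover even a few coordinates, and even with exponentially small success probability.

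\subsection{Our Approach and Techniques}

In this overview $\eps$ and $\delta$ are constants. The hard instance is an unbalanced mixture of two Gaussians, a familiar construction in robust statistics (see, e.g.,~\cite{BB20}). For a hidden $v\in\{\pm1\}^d$, the good samples are shifted slightly along $v$, and the bad samples are shifted further along $-v$, so that the mixture has mean zero. Each entry carries a signal of size $\beta=\Theta(1/\sqrt d)$. An accurate estimator must recover most of $v$.

Following Borodin and Cook, we cut the computation into segments of $q$ probes. A segment begins in one of $2^S$ memory states. If no $q$-probe procedure can guess $k$ coordinates of $v$ with probability above $e^{-\Omega(k)}$, then a union bound shows that each segment produces only $O(S)$ reliable outputs. Hence $T=\Omega(qd/S)$. The difficulty is to reach $q=d^{2-o(1)}$. An algorithm that knows the bad rows can learn a coordinate with $O(d)$ probes, so we must use the fact that the rows and the columns are both unknown.

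For a fixed set $H$ of $q$ entries, this is a routine second moment calculation. The second moment of the likelihood ratio is $\E\,e^{Q}$, where $Q$ is the inner product on $H$ of two independent signals. The random variable $Q$ has scale $\gamma=\beta^2\sqrt q$, which is small when $q\ll d^2$. For an adaptive algorithm, the same formula holds, but $H$ is now the set probed on an input that contains \emph{both} signals. It may be correlated with them, and the calculation breaks down.

We handle this in two steps. First, we enlarge the input so that the signal is a uniformly random point in the orbit of a finite group. Given the group element that carries one signal to the other, their sum is again uniform on an orbit, and its amplitude is at most doubled. Second, we change measure back to pure noise, after raising $e^Q$ to the large power $1/(4\gamma)$. If $\Phi(\beta)$ is the logarithm of the worst second moment at amplitude $\beta$, this yields
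\[
\Phi(\beta)\le2\gamma\,(\Phi(2\beta)+1).
\]
The right-hand side involves a stronger signal, but it has a small coefficient. Iterating about $\sqrt{\log d}$ times and ending with a trivial bound gives the estimate we need.

The algorithm of Theorem~\ref{thm:ub} saves memory by recomputing values when they are needed. This takes polynomial time as long as the number of adaptive rounds is constant. A constant number of filtering rounds gives only error $d^{O(1/p)}$. We apply this coarse filter to the \emph{second moments} of the samples, which brings their empirical second moment within Frobenius distance $d^{O(1/p)}$ of the identity. Only $d^{O(1/p)}$ directions can then have excess variance. We can afford to run an accurate estimator on those directions, and the plain average is accurate on the rest.

\subsection{Structure of This Paper}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lb} derives Theorem~\ref{thm:lb} from a direct product theorem, which is proved in Section~\ref{sec:dp}. Section~\ref{sec:ub} contains the algorithms and proves Corollary~\ref{cor:tight} and Theorem~\ref{thm:ub}.

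\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. For a matrix, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. The notation $\tO$ and $\widetilde\Theta$ hides factors polylogarithmic in $d/\eps$. The input is a matrix $X\in\R^{N\times d}$ with rows $X_1,\dots,X_N$, and $G\subseteq[N]$ is the set of rows that the adversary left unchanged.

\paragraph{The model.}
A \emph{program} with time $T$ and space $S$ has a state in $\{0,1\}^S$, initially fixed, and runs for $T$ steps. At step $t$ it probes an entry of $X$ whose position is a function of $t$ and the state. It then moves to a new state and writes zero or more coordinates of $\hmu$. Both actions are arbitrary measurable functions of $t$, the old state, and the real number just read. A run is successful only if it writes each coordinate exactly once. A randomized program is a distribution over programs, so its random bits do not count as space.

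A random access machine with $S$ bits of writable memory that reads the input at most $T$ times is such a program, whatever its instruction set. We prove the lower bound for programs. Our algorithms run on an ordinary random access machine.

With finite memory, some bound on the size of the mean is needed. Our algorithms assume $\norm{\mus}_\infty\le\poly(d)$. They clip each entry to a range of size $\poly(d/\eps)$ and round it to $O(\log(d/\eps))$ bits as they read it. With probability $0.99$, this moves every clean sample by at most $(\eps/d)^{10}$, which affects only the constants below. The lower bound holds even under the promise $\norm{\mus}_\infty\le1$.

\paragraph{Stability.}
The remaining facts are used only in Section~\ref{sec:ub}. Points $x_1,\dots,x_N\in\R^r$ are \emph{$(\eps,\eta)$-stable} with respect to $\mu$, where $\eta\ge\eps$, if every probability vector $\omega$ with $\omega_i\le\frac1{(1-\eps)N}$ satisfies
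\[
\Big\|\sum_i\omega_i(x_i-\mu)\Big\|_2\le\eta,\qquad
\Big\|\sum_i\omega_i(x_i-\mu)(x_i-\mu)^\top-I\Big\|_2\le\eta^2/\eps .
\]
The orthogonal projection of a stable set onto any subspace is stable in that subspace. A set of $N=\Omega((r+\log(1/\tau))/\eps^2)$ samples from $\NN(\mu,I)$ is $(\eps,O(\eps\sqrt{\log(1/\eps)}))$-stable with probability $1-\tau$; see~\cite{DKKLMS16} and~\cite[Section 3.1]{CDG19}.

\begin{lemma}[{\cite[Lemma 2.11]{DKPP22}}]\label{lem:cert}
Let $\eps<1/3$ and $\lambda\ge0$. Let $P$ be within total variation distance $\eps$ of the uniform distribution on a set that is $(\eps,\eta)$-stable with respect to $\mu$. If the covariance of $P$ is at most $(1+\lambda)I$, then the mean of $P$ is within $O(\eta+\sqrt{\eps\lambda})$ of $\mu$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.2, Corollary 4.3, and Remark 1.7]{DKPP22}}]\label{lem:dkpp}
There are a constant $C_0\ge2$ and an algorithm with the following guarantee for all sufficiently small $\eps$. The algorithm has read-only access to an $\eps$-corrupted version of $N$ points in $\R^r$ that are $(C_0\eps,\eta)$-stable with respect to $\mu$. With probability $1-\tau$ it returns a vector within $O(\eta)$ of $\mu$. Up to factors polynomial in $\log(Nr/(\eps\tau))$ and in the bit length of an entry, it uses time $Nr$ and $r$ bits of working memory.
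\end{lemma}

\section{A Time--Space Lower Bound for Robust Mean Estimation}\label{sec:lb}

We first describe the hard distribution and state the direct product theorem. We then deduce Theorem~\ref{thm:lb}.

\subsection{The Hard Distribution}

For an integer $m\ge2$ and $\beta>0$, define the distribution $\mathcal D_{m,\beta}$ of a pair $(v,X)$ as follows. Draw $v\in\{\pm1\}^d$ and $a\in\Z_m^N$ uniformly and independently, and set
\begin{equation}\label{eq:hard}
X_{ij}=\beta v_j\Big(\frac1m-\one[a_i=0]\Big)+\xi_{ij},
\end{equation}
where the $\xi_{ij}$ are independent standard Gaussians. We will take
\begin{equation}\label{eq:params}
m=\lceil10/\eps\rceil,\qquad\beta=10m\delta/\sqrt d .
\end{equation}
Since $10/\eps\le m\le11/\eps$, we have $b/12100\le\beta^{-2}\le b/10^4$. We use the convention that the sign of zero is $+1$.

\begin{lemma}[Accurate Mean $\Rightarrow$ Correct Signs]\label{lem:signs}
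Suppose that a randomized program with time $T$ and space $S$ has the guarantee in Theorem~\ref{thm:lb}. Then there is a deterministic program with the same time and space such that, with probability more than $1/2$ over $(v,X)\sim\mathcal D_{m,\beta}$, it writes every coordinate once and $\mathrm{sign}(\hmu_j)\ne v_j$ for at most $d/100$ indices $j$.
\end{lemma}

\begin{proof}
Fix $v$ and let $\mus=(\beta/m)v$. Consider the adversary that draws $a$ and replaces each row with $a_i=0$ by a fresh sample from $\NN(\mus-\beta v,I)$, unless there are more than $\eps N$ such rows, in which case it does nothing. The expected number of such rows is $N/m\le\eps N/10$. By Markov's inequality, the resulting input is within total variation distance $1/10$ of~\eqref{eq:hard}.

So on $\mathcal D_{m,\beta}$ the program has error at most $\delta$ with probability at least $2/3-1/10>1/2$. The same holds for some fixed choice of its random bits. A wrong sign contributes at least $(\beta/m)^2=100\delta^2/d$ to the squared error, so a successful run has at most $d/100$ wrong signs.
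\end{proof}

\subsection{Short Computations Cannot Predict Many Signs}

A \emph{$q$-probe predictor} is a deterministic procedure with unlimited memory that adaptively probes at most $q$ entries of $X$. It then outputs a set $J\subseteq[d]$ of its choice and a sign $\widehat v_j$ for each $j\in J$. It \emph{$k$-succeeds} if $|J|\ge k$ and $\widehat v_j=v_j$ for at least a $7/8$ fraction of $j\in J$.

\begin{proposition}[Direct Product Theorem]\label{prop:dp}
Let $q,k,\ell\ge1$ be integers with $\beta^2\sqrt q\le4^{-\ell-1}$. For all $N$, $d$, and $m$, a $q$-probe predictor $k$-succeeds on $\mathcal D_{m,\beta}$ with probability at most
\[
2\exp\Big(\frac{2^{-\ell^2}\sqrt q}{4}-\frac k{64}\Big).
\]
\end{proposition}

We prove Proposition~\ref{prop:dp} in Section~\ref{sec:dp}.

\subsection{Proof of Theorem~\ref{thm:lb}}

Take $m$ and $\beta$ as in~\eqref{eq:params}, and let $b_0=\beta^{-2}=\Theta(b)$. By choosing $c$ small, we may assume that $b_0/S$ exceeds a large constant. In particular $\beta\le1$. Since $\delta\ge\eps$, we also have $S\le b_0\le d/10^4$. Set
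\[
\ell=\Big\lceil\sqrt{\log_2(b_0/S)}\,\Big\rceil,\qquad
q=\Big\lfloor\frac{b_0^2}{16^{\ell+1}}\Big\rfloor,\qquad
k=256S,\qquad n=\Big\lfloor\frac d{2k}\Big\rfloor .
\]
Because $b_0^2\ge(b_0/S)^2\ge16^{\ell+1}$, we have $q\ge1$ and $q\ge b_0^2/(2\cdot16^{\ell+1})$. Similarly $n\ge d/(4k)$. Moreover, $\beta^2\sqrt q\le4^{-\ell-1}$ and $2^{-\ell^2}\sqrt q\le(S/b_0)\,b_0=S$. By Proposition~\ref{prop:dp}, every $q$-probe predictor $k$-succeeds with probability at most
\begin{equation}\label{eq:one}
2e^{S/4-4S}=2e^{-3.75S}.
\end{equation}

Assume for contradiction that $T\le nq$. Take the deterministic program of Lemma~\ref{lem:signs}, and divide its steps into at most $n$ consecutive segments of at most $q$ steps. Each pair of a segment and a state $z\in\{0,1\}^S$ defines a $q$-probe predictor: run the segment from state $z$, and output the signs of the coordinates that it writes. (If it writes a coordinate twice, keep the first value.) These predictors are fixed before the input is drawn, and there are at most $n2^S\le d\,2^S\le4^S$ of them. By~\eqref{eq:one}, the probability that any of them $k$-succeeds is at most $4^S\cdot2e^{-3.75S}<1/2$.

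Now consider a run that writes every coordinate once and has at most $d/100$ wrong signs. The segments that write fewer than $k$ coordinates account for at most $nk\le d/2$ coordinates. The other segments account for at least $d/2$, so one of them has at most a $1/50$ fraction of wrong signs. This segment, together with the state in which the run enters it, is a predictor that $k$-succeeds. By Lemma~\ref{lem:signs} this happens with probability more than $1/2$, a contradiction. Hence
\[
T>nq\ge\frac d{1024S}\cdot\frac{b_0^2}{2\cdot16^{\ell+1}}
\ge\frac{d\,b^2}S\cdot2^{-C\sqrt{\log_2(b/S)}}
\]
for a universal constant $C$. \qed

\begin{remark}[Boolean data]\label{rem:bits}
The lower bound does not depend on real-valued inputs. Replace each entry of~\eqref{eq:hard} by its sign. The good rows are then drawn from a product distribution on $\{\pm1\}^d$ with mean $\kappa v$, where $\kappa=\Pr[|\xi_{11}|\le\beta/m]\ge\beta/(2m)$. An estimate of this mean within $\delta/2$ has at most $d/100$ wrong signs. So the same bound holds for robustly estimating the mean of a binary product distribution within $\delta/2$.
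\end{remark}

\section{A Direct Product Theorem for Adaptive Probes}\label{sec:dp}

This section proves Proposition~\ref{prop:dp}. We embed~\eqref{eq:hard} in a family of models that is closed under adding two copies of the signal. We then bound the second moment for the whole family at once.

\subsection{Orbit Models}

Call the elements of $[N]\times[d]$ \emph{cells}. A \emph{signal} $w$ assigns to each cell $(i,j)$ a vector $w_{ij}\in\R^{\Z_m}$ whose coordinates sum to zero. Let $\mathcal W_\beta$ be the set of signals with $\norm{w_{ij}}_2\le\beta$ for all cells.

Let $R$ be the cyclic shift on $\R^{\Z_m}$. The abelian group $\Gamma=\Z_m^N\times\{\pm1\}^d$ acts linearly on signals: for $g=(a,v)$,
\[
(gw)_{ij}=v_jR^{a_i}w_{ij}.
\]
This action is orthogonal in each cell. In the \emph{orbit model} of $w$, we draw $g\in\Gamma$ uniformly, and cell $(i,j)$ holds $(gw)_{ij}$ plus an independent standard Gaussian vector. Throughout this section, $g$ and $h$ are independent uniform elements of $\Gamma$.

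Define $w^\star\in\mathcal W_\beta$ by $w^\star_{ij}(s)=\beta(1/m-\one[s=0])$ for $s\in\Z_m$. In its orbit model, coordinate $0$ of cell $(i,j)$ is exactly the entry $X_{ij}$ of~\eqref{eq:hard}. It is therefore enough to prove Proposition~\ref{prop:dp} in this model, for predictors that see the whole cell at each probe.

Fix such a predictor for the rest of the section. It has unlimited memory, so we may assume that it never repeats a probe. By adding unused rows and ignored probes, we may also assume that it probes exactly $q$ distinct cells. Its \emph{transcript} $y=(y_1,\dots,y_q)$ is the sequence of vectors it sees. The cell $e_t$ probed at time $t$ is a function of $y_1,\dots,y_{t-1}$. Let $H(y)=\{e_1,\dots,e_q\}$.

Let $\E_0$ denote expectation when all cells hold pure noise, so that the $y_t$ are independent standard Gaussian vectors. If the cells hold a fixed signal $\theta$ plus noise, then given the past, $y_t$ has distribution $\NN(\theta_{e_t},I)$. The likelihood ratio of the transcript is thus
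\[
L_\theta(y)=\exp\Big(\sum_{t=1}^q\Big(\inner{y_t,\theta_{e_t}}-\tfrac12\norm{\theta_{e_t}}_2^2\Big)\Big),
\qquad\E_0L_\theta=1 .
\]
Define
\[
Z_w(y)=\E_gL_{gw}(y),\qquad
Q_w(y,h)=\sum_{e\in H(y)}\inner{w_e,(hw)_e},\qquad
\Phi(\beta)=\sup_{w\in\mathcal W_\beta}\ln\E_0Z_w^2 .
\]
Since $\E_0Z_w=1$, we have $\Phi\ge0$.

Expanding the squares gives $L_\theta L_{\theta'}=L_{\theta+\theta'}\exp(\sum_{e\in H(y)}\inner{\theta_e,\theta'_e})$. Take $\theta=gw$ and $\theta'=ghw$. As the action is linear and orthogonal, we obtain, for every $y$,
\begin{equation}\label{eq:product}
L_{gw}(y)\,L_{ghw}(y)=L_{g(w+hw)}(y)\,e^{Q_w(y,h)} .
\end{equation}
The last factor does not depend on $g$, which is the purpose of the group. The pair $(g,gh)$ is uniform on $\Gamma^2$, so averaging~\eqref{eq:product} gives
\begin{equation}\label{eq:square}
Z_w(y)^2=\E_h\big[Z_{w+hw}(y)\,e^{Q_w(y,h)}\big].
\end{equation}
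If $w\in\mathcal W_\beta$, then $w+hw\in\mathcal W_{2\beta}$ for every $h$. Also $|Q_w|\le\beta^2q$, so~\eqref{eq:square} gives the trivial bound
\begin{equation}\label{eq:trivial}
\Phi(\beta)\le\beta^2q\qquad\text{for all }\beta>0 .
\end{equation}

\subsection{When the Transcript Is Fixed}

We first bound $Q_w$ when $h$ is independent of the transcript.

\begin{lemma}\label{lem:overlap}
Let $w\in\mathcal W_\beta$ and $\gamma=\beta^2\sqrt q$. For every transcript $y$ and every $0\le s<1/\gamma$,
\[
\E_he^{sQ_w(y,h)}\le(1-s^2\gamma^2)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $h=(a,v)$. Let $n_j$ be the number of cells of $H(y)$ in column $j$, and ignore the columns with $n_j=0$. Then
\[
Q_w(y,h)=\sum_jv_jF_j,\qquad
F_j=\sum_{i:\,(i,j)\in H(y)}\inner{w_{ij},R^{a_i}w_{ij}} .
\]
The $n_j$ terms of $F_j$ come from distinct rows, so they are independent. Each lies in $[-\beta^2,\beta^2]$. Each has mean zero, because the coordinates of $w_{ij}$ sum to zero. By Hoeffding's lemma, $\E e^{tF_j}\le e^{t^2n_j\beta^4/2}$ for all real $t$. Let $\zeta$ be an independent standard Gaussian. For $0\le\lambda<1/(n_j\beta^4)$,
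\[
\E e^{\lambda F_j^2/2}=\E e^{\sqrt\lambda\,\zeta F_j}\le\E e^{\lambda\zeta^2n_j\beta^4/2}=(1-\lambda n_j\beta^4)^{-1/2}.
\]
Now average over $v$ using $\cosh x\le e^{x^2/2}$, and then apply convexity with the weights $n_j/q$, which sum to one:
\[
\E_he^{sQ_w}\le\E_a\exp\Big(\frac{s^2}2\sum_jF_j^2\Big)
\le\sum_j\frac{n_j}q\,\E_a\exp\Big(\frac{s^2q}{2n_j}F_j^2\Big)
\le(1-s^2q\beta^4)^{-1/2}.\qedhere
\]
\end{proof}

\subsection{When the Transcript Depends on the Signal}

In~\eqref{eq:square}, the factor $Z_{w+hw}$ correlates $y$ with $h$. The next lemma removes this factor at a small cost.

\begin{lemma}[Doubling the Signal]\label{lem:double}
If $\beta>0$ and $\gamma=\beta^2\sqrt q\le1/4$, then $\Phi(\beta)\le2\gamma\,(\Phi(2\beta)+1)$.
\end{lemma}

\begin{proof}
Let $w\in\mathcal W_\beta$ and $s=1/(4\gamma)\ge1$. Since $\E_0\E_hZ_{w+hw}=1$, the function $Z_{w+hw}(y)$ is a probability density on pairs $(y,h)$. We use~\eqref{eq:square}, then Jensen's inequality for this density, and then Cauchy--Schwarz:
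\[
\big(\E_0Z_w^2\big)^s
=\big(\E_0\E_h[Z_{w+hw}e^{Q_w}]\big)^s
\le\E_0\E_h[Z_{w+hw}e^{sQ_w}]
\le\big(\E_h\E_0Z_{w+hw}^2\big)^{1/2}\big(\E_0\E_he^{2sQ_w}\big)^{1/2}.
\]
The first factor on the right is at most $e^{\Phi(2\beta)/2}$. In the second, $y$ and $h$ are independent and $2s\gamma=1/2$. By Lemma~\ref{lem:overlap}, it is at most $(4/3)^{1/4}\le e^{1/2}$. Taking logarithms and dividing by $s$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:iterate}
If $\ell\ge1$ and $\beta^2\sqrt q\le4^{-\ell-1}$, then $\Phi(2\beta)\le1+2^{-\ell^2}\sqrt q$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\Phi(2^t\beta)$ and $\lambda_t=2\cdot4^{t-\ell-1}$. For $1\le t\le\ell$ we have $(2^t\beta)^2\sqrt q\le\lambda_t/2\le1/4$. Lemma~\ref{lem:double} then gives $\Phi_t\le\lambda_t(\Phi_{t+1}+1)$. Since $2\lambda_t\le1$, this implies
\[
\Phi_t-1\le\lambda_t(\Phi_{t+1}-1).
\]
We have $\prod_{t=1}^\ell\lambda_t=2^\ell4^{-\ell(\ell+1)/2}=2^{-\ell^2}$, so $\Phi_1\le1+2^{-\ell^2}\Phi_{\ell+1}$. Finally, \eqref{eq:trivial} gives $\Phi_{\ell+1}\le4^{\ell+1}\beta^2q\le\sqrt q$.
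\end{proof}

\subsection{Proof of Proposition~\ref{prop:dp}}

Let $w=w^\star$, and let $J(y)$ be the set that the predictor outputs on transcript $y$. For $g=(a,v)$, let $\mathcal A(y,g)$ be the indicator that this output $k$-succeeds when the hidden vector is $v$. The success probability is
\[
\pi=\E_0\E_g\big[L_{gw}(y)\,\mathcal A(y,g)\big].
\]

Let $\mathcal B(y,h)$ be the indicator that $|J(y)|\ge k$ and that the sign part of $h$ equals $+1$ on at least a $3/4$ fraction of $J(y)$. Two sign vectors that each agree with the prediction on $7/8$ of $J(y)$ agree with each other on $3/4$ of it. Hence
\[
\mathcal A(y,g)\,\mathcal A(y,gh)\le\mathcal B(y,h).
\]
For every fixed $y$, Hoeffding's inequality gives $\E_h\mathcal B(y,h)\le e^{-k/8}$. In particular, no union bound over the choice of $J$ is needed.

By Cauchy--Schwarz in $y$, then~\eqref{eq:product}, and then H\"older's inequality with exponents $2,4,4$,
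\begin{align*}
\pi^2&\le\E_0\E_{g,h}\big[L_{gw}L_{ghw}\,\mathcal A(y,g)\,\mathcal A(y,gh)\big]\\
&\le\E_0\E_h\big[Z_{w+hw}\,e^{Q_w}\,\mathcal B\big]\\
&\le e^{\Phi(2\beta)/2}\,\big(\E_0\E_he^{4Q_w}\big)^{1/4}\,e^{-k/32}.
\end{align*}
Since $\beta^2\sqrt q\le1/16$, Lemma~\ref{lem:overlap} bounds the middle factor by $(16/15)^{1/8}\le e^{1/2}$. Taking square roots and applying Lemma~\ref{lem:iterate}, we get
\[
\pi\le\exp\Big(\frac12+\frac{2^{-\ell^2}\sqrt q}4-\frac k{64}\Big).
\]
As $e^{1/2}<2$, the proposition follows. \qed

\section{Robust Mean Estimation in Sublinear Memory}\label{sec:ub}

In this section $\eps$ is smaller than a universal constant, and $\eta=\Theta(\eps\sqrt{\log(1/\eps)})$ is the parameter for which Gaussian samples are $(C_0\eps,\eta)$-stable.

\subsection{Matching the Lower Bound}

\begin{proposition}\label{prop:blocks}
Let $C'\eps\sqrt{\log(1/\eps)}\le\delta\le\eps\sqrt d$ for a large constant $C'$. With probability $9/10$, error $\delta$ can be achieved from $N=\tO(d/\delta^2)$ $\eps$-corrupted samples in time $\tO(Nd)$ and space $\tO(b)$.
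\end{proposition}

\begin{proof}
Let $\delta_0=O(\eta)$ be the error in Lemma~\ref{lem:dkpp}, where we may assume $\eps\le\delta_0\le\delta$. Split the coordinates into $\lfloor\delta^2/\delta_0^2\rfloor$ nearly equal blocks, each of size at most $r=O(b\log(1/\eps))$. With $N=O((r+\log d)/\eps^2)=\tO(d/\delta^2)$, the clean samples are stable on all blocks with probability $0.99$. Run Lemma~\ref{lem:dkpp} with $\tau=1/(100d)$ on one block at a time, write out its estimate, and reuse the memory. The squared errors of the blocks sum to at most $\delta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds come from Proposition~\ref{prop:blocks} and the empirical mean.

Even on clean data with unlimited memory, $T=\Omega(d^2/\delta^2)$ by Assouad's argument, which we recall. Let $\mus=\theta v$, with $\theta=10\delta/\sqrt d$ and $v$ uniform. Flipping $v_j$ changes the law of the transcript by KL divergence $2\theta^2\E n_j$, where $n_j$ counts the distinct probes in column $j$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong signs is at least $(1-\theta\sqrt{T/d})/2$. For an accurate estimator it is at most $1/3+1/100$. Hence $T=\Omega(d/\theta^2)$.

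Now let $S'=\max(S,\lceil\log_2d\rceil)$, where $S\ge1$. If $S'>cb$, then $TS'=\Omega(d^3/\delta^4)$ by the previous paragraph, and $S'=\Omega(d/\delta^2)$. Otherwise Theorem~\ref{thm:lb} applies and gives $TS'\ge d^{3-o(1)}/\delta^4$. It also gives $T=\Omega(db\sqrt{b/S'})$, so $T=\tO(db)$ forces $b/S'\le\polylog d$. In both cases, passing from $S'$ to $S$ loses a factor of $O(\log d)$.
\end{proof}

\subsection{A Coarse Filter with Few Rounds}

The next lemma gives a translation-invariant filter with $p$ rounds. Traces of matrix powers were used as potentials for filtering in~\cite{DKKLT22,DKPP22}. Here we raise the power by one in each round, so the number of rounds does not depend on how far away the outliers are.

Given points $\phi_1,\dots,\phi_N\in\R^n$ and a number $K>0$, let $K'=pK/\eps$ and $A_0=[N]$. For $t\ge0$ define
\[
M_t=\frac1{2N^2}\sum_{i,j\in A_t}(\phi_i-\phi_j)(\phi_i-\phi_j)^\top .
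\]
Let $A_{t+1}$ consist of those $i\in A_t$ for which more than $N/2$ indices $j\in[N]$ satisfy
\begin{equation}\label{eq:near}
(\phi_i-\phi_j)^\top M_t^{\,t}\,(\phi_i-\phi_j)\le4K'\tr(M_t^{\,t}).
\end{equation}
Here $M_t^{\,t}$ is the $t$-th power of $M_t$, and $M_0^{\,0}=I$. We write $\textsc{Coarse}(\phi,K)=A_p$.

\begin{lemma}\label{lem:coarse}
Let $\eps\le1/5$ and $|G|\ge(1-\eps)N$. Suppose that $\frac1N\sum_{i\in G}(\phi_i-\phi^\star)(\phi_i-\phi^\star)^\top\preceq KI$ for some $\phi^\star\in\R^n$. Then $A=\textsc{Coarse}(\phi,K)$ satisfies $|A\cap G|\ge(1-2\eps)N$ and
\[
\Big\|\frac1{|A|}\sum_{i\in A}\phi_i-\phi^\star\Big\|_2^2=O\big(pKn^{1/p}/\eps\big).
\]
\end{lemma}

\begin{proof}
Fix a round $t<p$. Let $P=M_t^{\,t}$ and $\norm x_P^2=x^\top Px$. By assumption, $\sum_{i\in G}\norm{\phi_i-\phi^\star}_P^2\le NK\tr P$. So all but at most $\eps N/p$ indices $i\in G$ have $\norm{\phi_i-\phi^\star}_P^2\le K'\tr P$. There are more than $N/2$ such indices, and every pair of them satisfies~\eqref{eq:near}. None of them is removed in this round. Summing over the rounds gives $|G\setminus A|\le\eps N$.

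For any $i,i'\in A_{t+1}$, some index $j$ satisfies~\eqref{eq:near} with both. Hence $\norm{\phi_i-\phi_{i'}}_P^2\le16K'\tr P$, and so $\tr(PM_{t+1})\le8K'\tr P$.

Next, $0\preceq M_{t+1}\preceq M_t$. If $u$ is a unit eigenvector of $M_{t+1}$ with eigenvalue $\lambda$, then $u^\top M_t^{\,t}u\ge(u^\top M_tu)^t\ge\lambda^t$ by Jensen's inequality. Multiplying by $\lambda$ and summing over an eigenbasis gives the first inequality below (see also~\cite[Lemma 7]{JLT20}):
\[
\tr(M_{t+1}^{\,t+1})\le\tr(M_t^{\,t}M_{t+1})\le8K'\tr(M_t^{\,t}).
\]
It follows that $\tr(M_p^{\,p})\le(8K')^pn$, and thus $\norm{M_p}_2\le8K'n^{1/p}$.

The covariance $\Sigma_A$ of the points in $A$ equals $(N/|A|)^2M_p\preceq4M_p$. Since $|A\cap G|\ge N/2$, Cauchy--Schwarz shows that the mean over $A\cap G$ is within $\sqrt{2\norm{\Sigma_A}_2}$ of the mean over $A$, and within $\sqrt{2K}$ of $\phi^\star$. The triangle inequality finishes the proof.
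\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

Algorithm~\ref{alg} uses the parameters
\[
\rho=C_1\,pd^{1/p}/\eps,\qquad K=C_2\rho^2,\qquad F^2=C_3\,pKd^{2/p}/\eps,\qquad r=\lceil300F^4/\eps^4\rceil,
\]
where $C_1,C_2,C_3$ are large constants. Note that $r=d^{O(1/p)}\poly(p/\eps)$. The idea of treating a subspace of large variance separately, and averaging on its complement, goes back to~\cite{LRV16}.

\begin{algorithm}[h]
\caption{Robust Mean Estimation in Sublinear Memory}\label{alg}
\nl Let $\nu$ be the mean of the samples indexed by $\textsc{Coarse}((X_i)_i,2)$\;
\nl Let $\phi_i=(X_i-\nu)(X_i-\nu)^\top\in\R^{d^2}$ and $A=\textsc{Coarse}(\phi,K)$. Let $\mu_A=\frac1{|A|}\sum_{i\in A}X_i$ and $W=\frac1{|A|}\sum_{i\in A}\phi_i-I$\;
\nl Draw independent vectors $\sigma_1,\dots,\sigma_r\in\{\pm1\}^d$, each with $4$-wise independent uniform coordinates. Let the columns of $U$ be an orthonormal basis of $V=\mathrm{span}(W\sigma_1,\dots,W\sigma_r)$\;
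\nl Apply Lemma~\ref{lem:dkpp} to the points $U^\top X_i$ with $\tau=1/100$, obtaining $\widehat y$\;
\nl Write $\hmu=\mu_A+U(\widehat y-U^\top\mu_A)$, one coordinate at a time\;
\end{algorithm}

\paragraph{Conditions on the clean samples.}
Let $Y_1,\dots,Y_N$ be the original clean samples minus $\mus$. Take $N=\Theta(d^4+d/\eps^2)$ with a large constant. With probability $0.99$ the clean samples are $(C_0\eps,\eta)$-stable, and in particular $\frac1N\sum_iY_iY_i^\top\preceq2I$. With probability $0.99$ we also have
\begin{equation}\label{eq:fourth}
\frac1N\sum_{i=1}^N\inner{B,Y_iY_i^\top-I}^2\le3\qquad\text{for all }B\in\R^{d\times d}\text{ with }\norm B_F=1 .
\end{equation}
Indeed, the left side is the quadratic form of a $d^2\times d^2$ matrix whose expectation has spectral norm $2$. Each entry of this matrix has variance $O(1/N)$, so~\eqref{eq:fourth} follows from Markov's inequality applied to its squared Frobenius deviation. We assume both conditions from now on.

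\paragraph{Correctness.}
Let $\Delta=\mus-\nu$. Lemma~\ref{lem:coarse} with $\phi^\star=\mus$ gives $\norm\Delta_2^2\le\rho$. For $i\in G$ and $\norm B_F=1$,
\[
\inner{B,\phi_i-I}=\inner{B,Y_iY_i^\top-I}+Y_i^\top(B+B^\top)\Delta+\Delta^\top B\Delta .
\]
Therefore $\frac1N\sum_{i\in G}\inner{B,\phi_i-I}^2\le3(3+8\rho+\rho^2)\le K$. This holds for every $\Delta$ with $\norm\Delta_2^2\le\rho$, so it does not matter that $\nu$ depends on the data. A second application of Lemma~\ref{lem:coarse}, with $n=d^2$ and $\phi^\star=I$, gives $\norm W_F\le F$ and $|A\cap G|\ge(1-2\eps)N$.

Let $z_t=W\sigma_t$. By $4$-wise independence, $\E z_tz_t^\top=W^2$ and $\E\norm{z_t}_2^4\le3\norm W_F^4$. Hence
\[
\E\Big\|\frac1r\sum_{t=1}^rz_tz_t^\top-W^2\Big\|_F^2\le\frac{3F^4}r\le\frac{\eps^4}{100}.
\]
With probability $0.99$ this Frobenius norm is at most $\eps^2$. In that case every unit vector $x\perp V$ has $\norm{Wx}_2^2\le\eps^2$. The variance of the samples in $A$ along $x$ is at most their second moment about $\nu$, which is $1+x^\top Wx\le1+\eps$.

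The uniform distribution on $A$ is within total variation distance $2\eps$ of the uniform distribution on the clean samples. Lemma~\ref{lem:cert}, applied in $V^\perp$, gives $\norm{(I-UU^\top)(\mu_A-\mus)}_2=O(\eta)$. The points $U^\top X_i$ are an $\eps$-corrupted version of a stable set, so Lemma~\ref{lem:dkpp} gives $\norm{\widehat y-U^\top\mus}_2=O(\eta)$ with probability $0.99$. These two quantities are the norms of the components of $\hmu-\mus$ in $V^\perp$ and $V$. Thus $\norm{\hmu-\mus}_2=O(\eta)$, and the total failure probability is below $1/10$.

\paragraph{Time and space.}
The algorithm never stores $\nu$, $A$, $\mu_A$, $W$, or $U$. It recomputes their entries when they are needed. After the inputs are rounded, every number in Steps 1 and 2 is a rational with $O(p\log(d/\eps))$ bits, because the terms of each sum have a common denominator. These steps can therefore be carried out exactly.

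An entry of $M_t$ is a sum over $N^2$ pairs, each of which needs two membership tests for $A_t$. An entry of $M_t^{\,t}$ is a sum of at most $n^t$ products of $t$ entries of $M_t$. So a membership test for $A_{t+1}$ makes $(Nn)^{O(p)}$ membership tests for $A_t$ and reads of $\phi$, and it uses $O(p\log(d/\eps))$ bits of its own. The recursion has depth $p$, and Step 2 calls Step 1 whenever it needs an entry of $\nu$. Hence an entry of $\mu_A$ or $W$ takes time $(d/\eps)^{O(p^2)}$ and space $O(p^2\log(d/\eps))$.

Each $\sigma_t$ is stored as a seed of $O(\log d)$ bits. We compute and store the $r\times r$ Gram matrix of $z_1,\dots,z_r$. Exact Gram--Schmidt orthogonalization of the $z_t$ needs only this matrix. Followed by at most $r$ square roots, it gives a coefficient matrix $\Lambda$ with $U=[z_1\cdots z_r]\Lambda$. In $\poly(r,\log(d/\eps))$ time and space we can compute and store $\Lambda$ precisely enough to recover every entry of $U$ to any desired inverse-polynomial accuracy. The resulting errors change stability and $\hmu$ negligibly.

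Step 4 uses $\tO(r)$ further bits, with each of its probes answered by recomputation. Step 5 stores only the vector $\widehat y-U^\top\mu_A$. In total, the space is $\poly(r,\log(d/\eps))=d^{O(1/p)}\poly(\log d,1/\eps)$ and the time is $(d/\eps)^{O(p^2)}$. \qed

\section{Conclusions and Future Directions}

We showed that tolerating a small constant fraction of outliers, with dimension-independent error, raises the time--space product of Gaussian mean estimation from $\widetilde\Theta(d^2)$ to $d^{3\pm o(1)}$. Several questions remain open.

What is the optimal time when $S=d^\alpha$, and is polynomial time possible with polylogarithmic memory? A lower bound of $d^{3+\Omega(1)}$ at polylogarithmic memory would need new techniques. It would imply a polynomially superlinear branching program lower bound for a single output bit of a polynomial-time estimator, which is well beyond the known bounds for decision problems (see~\cite{BSSV03}).

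Our bounds also leave a factor of $2^{O(\sqrt{\log(b/S)})}$, which comes from the repeated doubling, and a gap of $\poly(1/\eps)$ when $\eps$ is small. Can these be closed? Theorem~\ref{thm:ub} uses the fact that the covariance is known. Does it extend to distributions whose covariance is only bounded? Finally, what is the time--space cost of robustness for covariance estimation and linear regression?

\end{document}
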